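# The effect of multiple global minimizers on random embeddings for functions with low effective dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a Gaussian random embedding, searched over $[-\delta,\delta]^d$, misses every global minimizer of a function of effective dimension $k$. The bound $O(\delta^{-(d-k+1)})$ of [Cartis and Otemissov, arXiv:2003.09673] uses only the nearest minimizer. We determine what the others contribute when the set of minimizers in the effective subspace is bounded, or is periodic and discrete. The rate then depends on that set through one integer: the least codimension $j$ of a linear subspace that stays away from it. For every bounded set, the failure probability is asymptotic to $C\delta^{-j(d-k+j)}$, with an explicit $C>0$. For every periodic discrete set, the exponent is $\min\{j(d-j+1),\,k(d-k+1)\}$, and a factor $\log\delta$ appears exactly when $j=d-k+1<k$. If a periodic function is minimized to a fixed generic tolerance, the exponent is $jd$, even when $d<k$. In particular, finitely many additional minimizers never improve the known exponent, whereas periodicity raises it to at least $d$.

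**Keywords:** global optimization, random embeddings, low effective dimensionality, random matrices, geometry of numbers

## 1 Introduction

Consider the problem

$$f^*=\min_{x\in\mathbb R^D}f(x),\qquad f(x)=\bar f(U^Tx),\tag{P}$$

where $\bar f:\mathbb R^k\to\mathbb R$ is continuous and $U$ is an unknown $D\times k$ matrix with orthonormal columns. The effective dimension $k$ is denoted by $d_e$ in [6]. The method of random embeddings [19, 6] draws a $D\times d$ Gaussian matrix $A$ and solves

$$\min f(Ay)\quad\text{subject to}\quad y\in[-\delta,\delta]^d.\tag{RP}$$

**Definition 1.1.** Problem (RP) *fails* if its optimal value exceeds $f^*$. We denote the probability of failure by $F(\delta)$.

Let $d\ge k$, put $n=d-k+1$, and let $\mu$ be the distance from the origin to the nearest global minimizer. Cartis and Otemissov [6, Theorem 4.1] proved that

$$F(\delta)\le\mathbb P[\chi_n^2<\mu^2/\delta^2]=O(\delta^{-n}).\tag{1.1}$$

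This bound sees a single minimizer of $\bar f$. Yet the function with which [6] introduces the method is periodic, and so is the Shubert function in its test set. We ask how the rate of failure depends on the whole set of minimizers.

**Example 1.2.** Let $k=2$ and consider

$$\bar f_1=(z_1^2-\tfrac14)^2+(z_2^2-\tfrac14)^2,\qquad \bar f_2=\cos^2\pi z_1+\cos^2\pi z_2,\qquad \bar f_3=(z_1^2+z_2^2-\tfrac12)^2.$$

Their minimizers form four points, a shifted lattice and a circle. All three have $\mu=1/\sqrt2$, so (1.1) does not distinguish them. We will see that for $d\ge3$ their failure probabilities have orders $\delta^{-(d-1)}$, $\delta^{-d}$ and $\delta^{-2d}$. For $d=2$, the second has $F(\delta)\sim\pi^{-2}\delta^{-2}\log\delta$.

**Related work.** Bounds on $F$ were first given by Wang et al. [19] and by Sanyang and Kabán [14], and were sharpened to (1.1) in [6]. Other work treats the choice of reduced domain [2], constrained problems [4] and general Lipschitz objectives [5]. The probability bounds in this literature follow one minimizer at a time. Cartis, Massart and Otemissov [5, Section 2] remark that this underestimates success when there are several. We know of no earlier improvement of the exponent in (1.1).

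Several ideas that we use have precedents in other fields. Zheng and Tse [20] obtain outage exponents of Gaussian channels from the number of singular values that must collapse. This is also the mechanism for bounded sets of minimizers. Taherzadeh, Mobasher and Khandani [18, 17] estimate the probability that a lattice with a complex Gaussian basis has one short vector, and they find a logarithmic factor for square matrices. Their estimates correspond to the case $r=1$ of Lemma 3.3 and anticipate our logarithm when $j=1$.

Strömbergsson [16] bounds the probability that a Haar-random lattice avoids a large convex set. Marklof and Strömbergsson [11] obtain different power laws for free paths among unions of incommensurable lattices. For a line moving among periodic convex obstacles, Dettmann [9] conjectured, and Nándori, Szász and Varjú [13] proved, that in the non-degenerate case the tail of the free path is governed by the largest obstacle-free affine subspaces. Theorem 4.6 is an analogue for $d$-dimensional embeddings through a fixed point.

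**Our contributions.** Let $Z$ be the set of minimizers of $\bar f$, and let $j$ be the least codimension of a linear subspace at positive distance from $Z$. We prove the following rates as $\delta\to\infty$.

| Set to be reached | Failure probability | Theorem |
|---|---|---|
| bounded | $\sim C_Z\,\delta^{-j(d-k+j)}$ | 4.1 |
| periodic and discrete, $j<n$ | $\asymp\delta^{-j(d-j+1)}$ | 4.4 |
| periodic and discrete, $j=n<k$ | $\asymp\delta^{-kn}\log\delta$ | 4.4 |
| periodic and discrete, other cases | $\asymp\delta^{-kn}$ | 4.4 |
| $\epsilon$-minimizers of a periodic function | $\asymp\delta^{-jd}$ | 4.6 |

In the last row, $j$ refers to the set of $\epsilon$-minimizers, and at most $k-1$ values of $\epsilon$ are excluded. We also find the leading constant for periodic sets with $j=1$ (Theorem 4.5). No uniformly separated set of minimizers gives a rate better than $\delta^{-kn}$ (Theorem 4.3), and we determine how many minimizers per period are needed to attain this rate (Corollary 5.2).

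**Paper outline.** Section 2 defines $j$ and restates failure geometrically. Section 3 gives necessary conditions and sufficient conditions for failure, from which Section 4 derives the rates. Section 5 contains examples and Section 6 concludes. Standard tools are collected in Appendix A.

**Notation.** A Gaussian matrix has independent standard normal entries. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $Q=[-1,1]^d$. The support function of a convex set $K$ is $h_K(m)=\max_{x\in K}\langle m,x\rangle$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d$, $k$, the set to be reached and its period lattice. They never depend on $D$ or $\delta$.

## 2 The set of global minimizers

### 2.1 Definitions and assumptions

If the origin is a minimizer, (RP) cannot fail. The following assumption is therefore in force throughout, except that Theorem 4.6 allows $d<k$.

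**Assumption 2.1.** The set $Z\subset\mathbb R^k$ is closed and non-empty, $0\notin Z$, and $d\ge k$.

**Definition 2.2.** The *escape codimension* $j=j(Z)$ is the least codimension of a linear subspace $W\subset\mathbb R^k$ with $\operatorname{dist}(W,Z)>0$.

Thus $1\le j\le k$. If $Z$ is bounded, every subspace of codimension less than $j$ meets $Z$.

**Assumption 2.3.** The set $Z$ is *periodic*: $Z+\Lambda=Z$ for a lattice $\Lambda\subset\mathbb R^k$ of full rank.

A periodic set is discrete exactly when it is a finite union of cosets of $\Lambda$. Let $\Lambda^*=\{m:\langle m,\Lambda\rangle\subset\mathbb Z\}$ be the dual lattice, and let $\mathcal P$ contain one vector from each pair $\pm m$ of primitive vectors of $\Lambda^*$. For a $k\times r$ matrix $M\in(\Lambda^*)^r$, define

$$\rho(M)=\min_{z\in Z}\operatorname{dist}(M^Tz,\mathbb Z^r).$$

The minimum exists because $Z/\Lambda$ is compact.

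**Lemma 2.4.** *Let Assumption 2.3 hold. Then $j$ is the least $r$ for which some $M\in(\Lambda^*)^r$ has $\rho(M)>0$, and every $M$ with $\rho(M)>0$ has rank at least $j$. Moreover, $Z$ meets every subspace of codimension less than $j$ that is spanned by vectors of $\Lambda$.*

*Proof.* If $\rho(M)>0$, then $\ker M^T$ is at distance at least $\rho(M)/\|M\|$ from $Z$. Hence $\operatorname{rank}M\ge j$.

Next, let $W$ be spanned by vectors of $\Lambda$, have codimension $r$, and miss $Z$. Extend a basis of $\Lambda\cap W$ to a basis of $\Lambda$, and let $M$ consist of the last $r$ vectors of the dual basis. Then $M^Tz\in\mathbb Z^r$ if and only if $z\in W+\Lambda$. By periodicity, this holds for no $z\in Z$. So $\rho(M)>0$, and $r\ge j$.

Finally, let $W_0$ have codimension $j$ and positive distance from $Z$. The closure of its image in $\mathbb R^k/\Lambda$ is a subtorus that misses $Z/\Lambda$. This subtorus is the image of a subspace $W\supset W_0$ spanned by vectors of $\Lambda$. The preceding paragraph gives an $M$ with $j$ columns and $\rho(M)>0$. ∎

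### 2.2 Geometric description

As in [6, Section 3], $B=U^TA$ is a $k\times d$ Gaussian matrix, and $f(Ay)=\bar f(By)$. Consequently

$$F(\delta)=F_Z(\delta):=\mathbb P[K\cap Z=\emptyset],\qquad K=\delta BQ.\tag{2.1}$$

Almost surely, $K$ is an origin-symmetric convex body, with $h_K(m)=\delta\|B^Tm\|_1$. We write $B=\sum_{i\le k}\sigma_iu_iv_i^T$ for the singular value decomposition described in Theorem A.1.

For large $\delta$, the body $K$ can miss $Z$ only by being thin. When $Z$ is bounded, $K$ must be thin in $j$ orthogonal directions. When $Z$ is periodic, $h_K$ must be small at $j$ independent vectors of $\Lambda^*$. These vectors may be long and nearly parallel, which is why the rates differ.

## 3 Characterizing unsuccessful embeddings

### 3.1 Short dual vectors

Assumption 2.3 holds throughout this subsection. The first result is a variant of the flatness theorem, in the spirit of [10]. The constant $C_0$ comes from Lemma A.3.

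**Theorem 3.1.** *If an origin-symmetric convex body $K'$ misses $Z$, then there are $j$ linearly independent vectors $m\in\Lambda^*$ with $h_{K'}(m)\le C_0$.*

*Proof.* Otherwise Lemma A.3 gives a subspace $W\subset K'+\Lambda$ of codimension $j-1$ that is spanned by vectors of $\Lambda$. By Lemma 2.4, $W$ contains a point of $Z$. A lattice translate of that point lies in $K'\cap Z$. ∎

Let $\lambda_1\le\dots\le\lambda_k$ be the successive minima of the norm $h_K$ on $\Lambda^*$. Theorem 3.1 says that failure implies $\lambda_j\le C_0$. In the other direction, each of the events

$$E_m=\{h_K(m)<\rho(m)\},\qquad m\in\mathcal P,$$

implies failure, since $|\langle m,z\rangle|\ge\rho(m)$ on $Z$. When $\lambda_2$ is large, this is almost the only way to fail.

**Lemma 3.2.** *Let $k\ge2$ and $0<\beta<1$, and let $m\in\mathcal P$ satisfy $h_K(m)=\lambda_1$. If $K\cap Z=\emptyset$ and $\lambda_2>2C_0/\beta$, then $(1-\beta)h_K(m)<\rho(m)$.*

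*Proof.* Suppose that $(1-\beta)h_K(m)\ge\rho(m)$. Since $\langle m,\Lambda\rangle=\mathbb Z$, some $z\in Z$ has $|\langle m,z\rangle|=\rho(m)$. There is then $x\in(1-\beta)K$ with $z-x\in m^\perp$.

The dual of the lattice $\Lambda\cap m^\perp$ is the orthogonal projection of $\Lambda^*$ onto $m^\perp$. At the projection of $m'\in\Lambda^*\setminus\mathbb Zm$, the support function of $K\cap m^\perp$ equals

$$\min_{t\in\mathbb R}h_K(m'+tm)\ge\lambda_2-\lambda_1/2>C_0/\beta,$$

where the first inequality follows by rounding $t$. Apply Lemma A.3 with $i=1$ to $\beta K\cap m^\perp$. It gives $z-x\in\beta K+\Lambda$. Hence $z\in K+\Lambda$, a contradiction. ∎

We next estimate the probability of several short vectors. Let $\Delta_r$ be the least determinant of a sublattice of rank $r$ in $\delta B^T\Lambda^*$. By Hadamard's inequality and $\|\cdot\|\le\|\cdot\|_1$,

$$\Delta_r\le\lambda_1\cdots\lambda_r.\tag{3.1}$$

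For $1\le r\le k$, define

$$\psi_r(\delta)=\begin{cases}\delta^{-r(d-r+1)}&\text{if }r<n,\\ \delta^{-kn}\log\delta&\text{if }r=n<k,\\ \delta^{-kn}&\text{otherwise.}\end{cases}$$

The two exponents are related by

$$kn-r(d-r+1)=(k-r)(n-r).\tag{3.2}$$

**Lemma 3.3.** *Let $1\le r\le k$ and $t>0$. If $\delta t^{-1/r}\ge2$, then $\mathbb P[\Delta_r\le t]\lesssim\psi_r(\delta t^{-1/r})$, uniformly in $t$.*

*Proof.* Let $V$ be an $r$-dimensional subspace spanned by vectors of $\Lambda^*$, with height $H(V)=\det(V\cap\Lambda^*)$. Let the columns of $O$ be an orthonormal basis of $V$. The lattice $\delta B^T(V\cap\Lambda^*)$ has determinant $\delta^rH(V)D_V$, where $D_V$ is the product of the singular values of the $r\times d$ Gaussian matrix $O^TB$.

Put $x=t\delta^{-r}$. If $r=k$, there is only one $V$, and Lemma A.2 gives the required bound $O(x^n)$.

Let $r<k$. By interlacing, $D_V\ge\sigma_{k-r+1}\cdots\sigma_k$ for all $V$. By Lemma A.2, this product exceeds $x^{k/r}$ except with probability $O(x^{kn/r})$. When it does, only subspaces with $H(V)\le x^{1-k/r}$ can have $H(V)D_V\le x$. Applying Lemma A.2 to each of them,

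$$\mathbb P[\Delta_r\le t]\lesssim x^{kn/r}+x^p\sum_{H(V)\le x^{1-k/r}}H(V)^{-p},\qquad p=d-r+1=k+n-r.$$

By (A.2), the second term is $O(x^p)$ if $r<n$, is $O(x^k\log(1/x))$ if $r=n$, and is $O(x^{kn/r})$ if $r>n$. In the first case $x^{kn/r}\le x^p$, by (3.2). ∎

### 3.2 Empty slabs

Our lower bounds come from thin slabs that avoid the minimizers. For $S\subset\mathbb R^r$, let

$$\Omega_S(R,\tau)=\{u\in\mathbb B:\ |\langle u,s\rangle|>\tau\ \text{ for all }s\in S\text{ with }\|s\|\le R\}.$$

**Lemma 3.4.** *With $R=2\sqrt d\,\delta$,*

$$F_Z(\delta)\gtrsim R^{-n}\int_0^{R/2}\operatorname{vol}\Omega_Z(R,\tau)\,\tau^{n-1}\,d\tau.$$

*Proof.* Suppose that $\sigma_1\le2$ and $\sigma_k=s$. Every $x\in K$ then has $\|x\|\le R$ and $|\langle u_k,x\rangle|\le Rs/2$. So (RP) fails if $u_k\in\Omega_Z(R,Rs/2)$.

The vector $u_k$ is uniform on the sphere and independent of the singular values. Since $\Omega_Z$ is closed under $u\mapsto u/\|u\|$, it contains $u_k$ with probability at least $\operatorname{vol}\Omega_Z/\operatorname{vol}\mathbb B$.

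Integrate (A.1) over $\sigma_1,\dots,\sigma_{k-1}\in[3/2,2]$. This shows that the law of $\sigma_k$, restricted to the event $\sigma_1\le2$, has density $\gtrsim s^{n-1}$ on $(0,1)$. Now substitute $\tau=Rs/2$. ∎

**Lemma 3.5.** *Let $S\subset\mathbb R^r$ satisfy $\#(S\cap t\mathbb B)\le\alpha t^r$ for all $t>0$. There is $c=c(r,\alpha)>0$ such that $\operatorname{vol}\Omega_S(R,\tau)\ge\frac12\operatorname{vol}\mathbb B$ whenever $\tau\le cR^{1-r}$.*

*Proof.* If $r=1$, then $|s|\ge1/\alpha$ on $S$, and $c=1/(2\alpha)$ works. If $r\ge2$, each $s$ excludes volume $O(\tau/\|s\|)$. Summing over dyadic shells gives $\sum_{\|s\|\le R}1/\|s\|=O(\alpha R^{r-1})$. ∎

These two lemmas suffice except when $j=n<k$. In that case we must add up contributions from many subspaces.

**Lemma 3.6.** *Let $Z$ be periodic and discrete, with $j<k$. There are $\eta,\gamma>0$ such that, for all large $L$, there are $\gtrsim L^{jk}$ matrices $M\in(\Lambda^*)^j$ with pairwise distinct ranges and*

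$$\|M\|\le L,\qquad \det(M^TM)^{1/2}\ge\gamma L^j,\qquad\rho(M)\ge\eta.$$

*Proof.* Let $z_1,\dots,z_N$ represent the cosets in $Z$. By Lemma 2.4, some $M_0\in(\Lambda^*)^j$ has $2\eta:=\rho(M_0)>0$.

The map $M\mapsto(M^Tz_i\bmod\mathbb Z^j)_{i\le N}$ is a homomorphism into a compact torus, so its image is totally bounded. Hence there is a finite set $\mathcal S\subset(\Lambda^*)^j$ with the following property. For each $M'\in(\Lambda^*)^j$, some $M''\in\mathcal S$ satisfies $\operatorname{dist}((M'-M'')^Tz_i,\mathbb Z^j)\le\eta$ for all $i$. Then $\rho(M_0+M'-M'')\ge\eta$. Every $M'$ is thus within a bounded distance of a matrix with $\rho\ge\eta$. For some $c_1>0$ and all large $L$, it follows that at least $c_1L^{jk}$ matrices have $\|M\|\le L$ and $\rho(M)\ge\eta$.

Only $O(L^{jk-1})$ of these have rank less than $j$, since such matrices are zeros of a fixed non-zero polynomial. By Lemma A.4, a given $j$-dimensional $V$ is the range of $O((L^j/H(V))^j)$ of them. By (A.2), the number of those of rank $j$ whose range has height at most $\gamma L^j$ is

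$$\lesssim L^{j^2}(\gamma L^j)^{k-j}=\gamma^{k-j}L^{jk},$$

with a constant independent of $\gamma$.

For a small fixed $\gamma$, at least $c_1L^{jk}/2$ matrices remain. They satisfy $\det(M^TM)^{1/2}\ge H(\operatorname{range}M)>\gamma L^j$, and each range occurs $O(\gamma^{-j})$ times. Keep one matrix for each range. ∎

**Theorem 3.7.** *Let $Z$ be periodic and discrete, with $j<k$. There are $a,b>0$ such that, for all large $R$,*

$$\operatorname{vol}\Omega_Z(R,\tau)\gtrsim(R^{k-1}\tau)^{-j}\qquad\text{whenever}\qquad aR^{1/2-j}\le\tau\le bR^{1-j}.$$

*Proof.* Let $L_0\le L\le R^{1/(2j)}$, where $L_0\ge1$ is large enough for Lemma 3.6. Take one of the matrices $M$ from that lemma, and put

$$S=\{M^Tx:\ x\in Z\cup\Lambda,\ \|x\|\le R\}\setminus\{0\}.$$

We include $\Lambda$ in order to make the sets constructed below disjoint. The set $S$ lies in $N+1$ cosets of $\mathbb Z^j$, and its points have norms between $\min(\eta,1)$ and $LR$. By Lemma 3.5 in dimension $j$, the set $\Theta=\Omega_S(LR,c(LR)^{1-j})$ has volume $\gtrsim1$, where $c>0$ is independent of $M$, $L$ and $R$. Define

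$$\tau=\frac c4L^{-j}R^{1-j},\qquad \Omega^M=\Big\{\frac{M\theta}{2L}+w:\ \theta\in\Theta,\ w\in\ker M^T,\ \|w\|\le\frac\tau R\Big\}.$$

For large $R$ we have $\Omega^M\subset\mathbb B$. The determinant bound in Lemma 3.6 gives $\operatorname{vol}\Omega^M\gtrsim(\tau/R)^{k-j}$.

Let $u\in\Omega^M$, and let $x\in Z\cup\Lambda$ have norm at most $R$. The term $w$ contributes at most $\tau$ in absolute value to $\langle u,x\rangle$. The other term contributes more than $2\tau$ in absolute value if $M^Tx\neq0$, and nothing otherwise. Therefore

$$|\langle u,x\rangle|\le\tau\iff M^Tx=0.\tag{3.3}$$

No point of $Z$ lies in $\ker M^T$, so $\Omega^M\subset\Omega_Z(R,\tau)$.

In a fixed basis of $\Lambda$, the map $M^T$ is an integer matrix of rank $j$ with entries $O(L)$. By Cramer's rule, its kernel is spanned by vectors of $\Lambda$ of norm $O(L^j)=O(\sqrt R)$. For large $R$, (3.3) then gives

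$$\ker M^T=\operatorname{span}\{x\in\Lambda:\ \|x\|\le R,\ |\langle u,x\rangle|\le\tau\}.$$

Thus $u$ determines the range of $M$, and the sets $\Omega^M$ are pairwise disjoint. Adding their volumes,

$$\operatorname{vol}\Omega_Z(R,\tau)\gtrsim L^{jk}(\tau/R)^{k-j}\asymp(R^{k-1}\tau)^{-j}.$$

As the real parameter $L$ varies, $\tau$ covers the stated interval, with $a=c/4$ and $b=cL_0^{-j}/4$. ∎

## 4 Bounding the failure of the reduced problem

### 4.1 Bounded sets of minimizers

Put $q=d-k+j$. Let $O_1\in\mathbb R^{k\times j}$ and $O_2\in\mathbb R^{d\times q}$ be independent, uniformly distributed matrices with orthonormal columns. For bounded $Z$ and for $X\in\mathbb R^{j\times q}$ of full rank, define

$$\nu(X,O_1,O_2)=\min\{\|O_2w\|_\infty:\ w\in\mathbb R^q,\ Xw\in O_1^TZ\}.$$

**Theorem 4.1.** *Let $Z$ be bounded. Then $\delta^{jq}F_Z(\delta)\to C_Z\in(0,\infty)$ as $\delta\to\infty$. With the constants $c_{a,b}$ of Theorem A.1,*

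$$C_Z=\frac{c_{k,d}\,(2\pi)^{-jq/2}}{c_{k-j,d+j}\,c_{j,q}}\ \mathbb E\operatorname{vol}\{X\in\mathbb R^{j\times q}:\nu(X,O_1,O_2)>1\}.$$

*Proof.* Put $r=k-j$, $s=(\sigma_1,\dots,\sigma_r)$ and $t=\delta(\sigma_{r+1},\dots,\sigma_k)$. Take $O_1=(u_{r+1},\dots,u_k)$ and $O_2=(v_{r+1},\dots,v_d)$. Then

$$\delta B=\delta B_0+O_1X_tO_2^T,\qquad B_0=\sum_{i\le r}s_iu_iv_i^T,\qquad X_t=(\operatorname{diag}t\ \ 0).$$

In (A.1), the change of variables to $t$ produces the factor $\delta^{-j(d-k)-j(j-1)-j}=\delta^{-jq}$. Each mixed factor $s_i^2-t_l^2/\delta^2$ is at most $s_i^2$ and tends to it. So $\delta^{jq}$ times the density of $(s,t)$ is bounded by, and converges pointwise to,

$$p(s,t)=c_{k,d}\Big[e^{-\|s\|^2/2}\prod_is_i^{d-k+2j}\prod_{i<l}(s_i^2-s_l^2)\Big]\Big[\prod_it_i^{q-j}\prod_{i<l}(t_i^2-t_l^2)\Big],$$

where $s$ and $t$ are each positive and decreasing.

Let $R=\max_{z\in Z}\|z\|$. The body $K$ contains the ball of radius $t_1$ in $\operatorname{span}(u_1,\dots,u_{r+1})$. This subspace has codimension $j-1$, so it meets $Z$. Failure therefore forces $t_1\le R$, and $p$ is integrable on that region.

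Now fix $s$, $t$ and the singular vectors. The solutions of $\delta By=z$ are the vectors

$$y=O_2w+\delta^{-1}B_0^+z\qquad\text{with}\qquad X_tw=O_1^Tz,$$

where $B_0^+$ is the pseudoinverse. Hence $\min\{\|y\|_\infty:\delta By\in Z\}$ converges to $\nu(X_t,O_1,O_2)$. Failure means that this minimum exceeds $1$. The set $\{\nu=1\}$ is null, because $\nu$ is homogeneous of degree $-1$ in $t$. By dominated convergence,

$$\delta^{jq}F_Z(\delta)\to\mathbb E\iint p(s,t)\,\mathbf 1\{\nu(X_t,O_1,O_2)>1\}\,ds\,dt<\infty.$$

The first bracket in $p$ integrates to $1/c_{r,d+j}$. Write $X=S_1X_tS_2^T$ with $S_1,S_2$ orthogonal. By Theorem A.1, the measure $(2\pi)^{-jq/2}dX$ is the image of $c_{j,q}$ times the second bracket times $dt\,dS_1\,dS_2$, where $dS_i$ is Haar probability measure. Moreover,

$$\nu(S_1X_tS_2^T,O_1,O_2)=\nu(X_t,O_1S_1,O_2S_2),$$

and $(O_1S_1,O_2S_2)$ has the law of $(O_1,O_2)$. This identifies the limit with $C_Z$.

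Finally, the set of $O_1$ with $0\notin O_1^TZ$ is open, and it is non-empty by the definition of $j$. For such $O_1$, we have $\nu>1$ for all small $X$. Hence $C_Z>0$. ∎

**Corollary 4.2.** *Let $Z$ be finite, let $z_0\in Z$, and let $u$ be uniform on the unit sphere of $\mathbb R^k$. Then $F_Z(\delta)\asymp\delta^{-n}$, and*

$$\frac{F_Z(\delta)}{F_{\{z_0\}}(\delta)}\to\frac{\mathbb E\min_{z\in Z}|\langle u,z\rangle|^n}{\mathbb E|\langle u,z_0\rangle|^n}>0.$$

*Proof.* A generic hyperplane misses $Z$, so $j=1$, $q=n$ and $O_1=u$. Now $\nu$ is $\min_z|\langle u,z\rangle|$ times a function of $(X,O_2)$ that is homogeneous of degree $-1$ in $X$. The volume in Theorem 4.1 is therefore proportional to $\min_z|\langle u,z\rangle|^n$. ∎

### 4.2 Periodic sets of minimizers

We begin with a lower bound that covers every uniformly separated set, periodic or not.

**Theorem 4.3.** *If $\#(Z\cap t\mathbb B)=O(t^k)$ as $t\to\infty$, then $F_Z(\delta)\gtrsim\delta^{-kn}$ for large $\delta$.*

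*Proof.* Since $\operatorname{dist}(0,Z)>0$, Lemma 3.5 applies to $Z$. Restrict the integral in Lemma 3.4 to $\tau\le cR^{1-k}$. ∎

**Theorem 4.4.** *Let Assumption 2.3 hold. Then $F_Z(\delta)\lesssim\psi_j(\delta)$ for large $\delta$. If $Z$ is also discrete, then*

$$F_Z(\delta)\asymp\begin{cases}\delta^{-j(d-j+1)}&\text{if }j<n,\\ \delta^{-kn}\log\delta&\text{if }j=n<k,\\ \delta^{-kn}&\text{otherwise.}\end{cases}$$

*Proof.* By Theorem 3.1 and (3.1), failure implies $\Delta_j\le C_0^j$. Lemma 3.3 gives the upper bound. It remains to prove the three lower bounds for discrete $Z$.

Let $j<n$. Choose $M_0\in(\Lambda^*)^j$ with $\rho(M_0)>0$, and let the columns of $O$ be an orthonormal basis of its range. The set $M_0^TZ$ lies in finitely many cosets of $\mathbb Z^j$ and omits $0$, and $O^TZ$ is its image under an invertible linear map. If $O^TK$ misses $O^TZ$, then $K$ misses $Z$. Since $O^TB$ is a $j\times d$ Gaussian matrix, Theorem 4.3 in dimension $j$ gives $F_Z(\delta)\gtrsim\delta^{-j(d-j+1)}$.

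Let $j=n<k$. Lemma 3.4 and Theorem 3.7 give

$$F_Z(\delta)\gtrsim R^{-n}R^{-n(k-1)}\int_{aR^{1/2-j}}^{bR^{1-j}}\frac{d\tau}\tau\asymp\delta^{-kn}\log\delta.$$

The remaining case is Theorem 4.3. ∎

When $j=1$, we can also find the leading constant. Let $\kappa_d=(2/\pi)^{d/2}/d!$, which is the volume of the unit $\ell_1$-ball in $\mathbb R^d$ times the standard Gaussian density at zero. Since $B^Tm/\|m\|$ is a standard Gaussian vector,

$$e^{-x^2/2}\kappa_dx^d\le\mathbb P[h_K(m)<t]\le\kappa_dx^d,\qquad x=\frac t{\delta\|m\|}.\tag{4.1}$$

**Theorem 4.5.** *Let Assumption 2.3 hold, and let $\delta\to\infty$.*

*(a) If $d>k$ or $k=1$, then*

$$\delta^dF_Z(\delta)\to\kappa_d\sum_{m\in\mathcal P}\Big(\frac{\rho(m)}{\|m\|}\Big)^d.$$

*(b) If $d=k\ge2$, then $\delta^kF_Z(\delta)=\kappa_k\Sigma(\delta)+o(\log\delta)$, where*

$$\Sigma(\delta)=\sum_{m\in\mathcal P,\ \|m\|\le\delta^{k-1}}\Big(\frac{\rho(m)}{\|m\|}\Big)^k=O(\log\delta).$$

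*Proof.* If $k=1$, then $\mathcal P$ has one element $m$, failure is exactly $E_m$, and (4.1) applies. Assume that $k\ge2$.

*Upper bounds.* Fix $\beta\in(0,1)$. By (3.1) and Lemma 3.3, the event $\lambda_2\le2C_0/\beta$ has probability $O_\beta(\psi_2(\delta))$. In case (a), this is $o(\delta^{-d})$, because $2(d-1)>d$ and $kn-d=(k-1)(n-1)>0$. In case (b), it is $O_\beta(\delta^{-k})$.

Outside that event, Lemma 3.2 shows that failure implies $h_K(m)<\rho(m)/(1-\beta)$ for some $m\in\mathcal P$. In case (a), sum (4.1) over $\mathcal P$, where the series converges since $d>k$, and let $\beta\to0$. In case (b), a vector $m$ with $\|m\|>\delta^{k-1}$ can satisfy this inequality only if $\sigma_k=O_\beta(\delta^{-k})$. By Lemma A.2, that has probability $O_\beta(\delta^{-k})$. Thus

$$\delta^kF_Z(\delta)\le(1-\beta)^{-k}\kappa_k\Sigma(\delta)+O_\beta(1),$$

which suffices because $\beta$ is arbitrary.

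*Lower bound in (a).* Distinct $m,m'\in\mathcal P$ are linearly independent, so $\mathbb P[E_m\cap E_{m'}]=O(\delta^{-2d})$. Apply Bonferroni's inequality and (4.1) to a finite subset of $\mathcal P$, and then let the subset increase to $\mathcal P$.

*Lower bound in (b).* Let $Y$ count the $m\in\mathcal P$ with $\|m\|\le\delta^{k-1}$ for which $E_m$ occurs. Since $Y=1$ implies failure,

$$F_Z(\delta)\ge\mathbb EY-\mathbb E[Y;\Delta_k<1]-\mathbb E[Y;\ Y\ge2,\ \Delta_k\ge1].$$

By (4.1), $\mathbb EY=(1+o(1))\kappa_k\delta^{-k}\Sigma(\delta)$. We show that the other two terms are $O(\delta^{-k})$.

Put $g=B^Tm/\|m\|$. Given $g$, the variable $|\det B|$ has the law of $\|g\|\,|\det G|$, where $G$ is a $(k-1)\times(k-1)$ Gaussian matrix. Since $\Delta_k=\delta^k|\det B|\det\Lambda^*$, Lemma A.2 gives $\mathbb P[\Delta_k<1\mid g]\lesssim\delta^{-k}/\|g\|$. Integrating over $\|g\|\le1/(\delta\|m\|)$,

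$$\mathbb P[E_m,\ \Delta_k<1]\lesssim\delta^{-k}(\delta\|m\|)^{1-k}.$$

The sum of these bounds over $\|m\|\le\delta^{k-1}$ is $O(\delta^{-k})$.

For the last term, let $\ell_1\le\dots\le\ell_k$ be the Euclidean successive minima of $\delta B^T\Lambda^*$, and let $r$ be the number of them that are less than $1$. If $Y\ge2$, then $r\ge2$ and $\Delta_r\le\ell_1\cdots\ell_r<1$. If also $\Delta_k\ge1$, then $r<k$. Lemma A.4 gives $Y\lesssim1/(\ell_1\cdots\ell_r)\le1/\Delta_r$. By Lemma 3.3 with $n=1$, the last term is therefore

$$\lesssim\sum_{r=2}^{k-1}\sum_{i\ge0}2^i\,\mathbb P[\Delta_r\le2^{-i}]\lesssim\delta^{-k}\sum_{r=2}^{k-1}\sum_{i\ge0}2^{i(1-k/r)}\lesssim\delta^{-k}.\qquad∎$$

### 4.3 Approximate minimizers

Solvers stop at a tolerance. For $0\le\epsilon<f(0)-f^*$, let $Z_\epsilon=\{z:\bar f(z)\le f^*+\epsilon\}$. Then $F_{Z_\epsilon}(\delta)$ is the probability that the optimal value of (RP) exceeds $f^*+\epsilon$. If $Z_\epsilon$ is bounded, Theorem 4.1 applies to it directly.

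Call $\epsilon>0$ *regular* if $j(Z_{\epsilon'})=j(Z_\epsilon)$ for some $\epsilon'\in[0,\epsilon)$. The function $j(Z_\epsilon)$ is non-decreasing with values in $\{1,\dots,k\}$, so at most $k-1$ positive values of $\epsilon$ are not regular.

**Theorem 4.6.** *Let $\bar f$ be continuous and $\Lambda$-periodic, let $\epsilon$ be regular, and put $j=j(Z_\epsilon)$. Then, for every $d\ge1$, we have $F_{Z_\epsilon}(\delta)\asymp\delta^{-jd}$ as $\delta\to\infty$.*

*Proof.* For fixed linearly independent $m_1,\dots,m_j$, the vector $(B^Tm_i)_{i\le j}$ is a non-degenerate Gaussian vector in $\mathbb R^{jd}$. For each fixed $t>0$, therefore,

$$\mathbb P[h_K(m_i)\le t\text{ for all }i]\asymp\delta^{-jd}.\tag{4.2}$$

Apply Lemma 2.4 to $Z_\epsilon$ to obtain $M=(m_1,\dots,m_j)$ with $\rho(M)>0$. For $t<\rho(M)/\sqrt j$, the event in (4.2) implies $K\cap Z_\epsilon=\emptyset$. This proves the lower bound.

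Take $\epsilon'<\epsilon$ with $j(Z_{\epsilon'})=j$. By uniform continuity, $Z_{\epsilon'}+\eta\mathbb B\subset Z_\epsilon$ for some $\eta>0$. If $K$ misses $Z_\epsilon$, then $K+\eta\mathbb B$ misses $Z_{\epsilon'}$. This enlarged set is a convex body even when $d<k$. Theorem 3.1 gives independent $m_1,\dots,m_j\in\Lambda^*$ with

$$h_K(m_i)+\eta\|m_i\|\le C_0.$$

These vectors lie in the fixed finite set $\Lambda^*\cap(C_0/\eta)\mathbb B$. A union bound and (4.2) complete the proof. ∎

**Previous bounds.** Theorem 4.1 shows that, for bounded $Z$, the exponent in (1.1) is sharp exactly when $j=1$. For periodic $Z$ and $k\ge2$ it is never sharp, because the exponent in Theorem 4.4 is at least $d>n$. The bound (1.1) retains the advantage of being explicit for every $\delta$.

**Affine random embeddings.** For the embedding $y\mapsto Ay+p$ with $f(p)>f^*$, all results hold with $Z-U^Tp$ in place of $Z$. If $Z$ is periodic and discrete, then $j=1$ for almost every $p$. Indeed, for a fixed $m\in\mathcal P$, the condition $\rho(m)=0$ confines $p$ to countably many hyperplanes. Theorem 4.5 thus covers the typical case.

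## 5 Examples

Every value $j\in\{1,\dots,k\}$ occurs for bounded sets: take the unit sphere of a $j$-dimensional subspace. In Example 1.2, Theorem 4.1 applies to $\bar f_1$ with $j=1$ and to $\bar f_3$ with $j=2$.

For $\bar f_2$ we have $Z=(\frac12,\frac12)+\mathbb Z^2$. Here $\rho(m)=\frac12$ if $m_1+m_2$ is odd, and $\rho(m)=0$ otherwise. Theorem 4.5(a) gives the order $\delta^{-d}$ for $d\ge3$. Primitive vectors with odd coordinate sum have density $4/\pi^2$, so $\Sigma(\delta)\sim\pi^{-1}\log\delta$. Since $\kappa_2=1/\pi$, part (b) gives the formula stated for $d=2$.

For periodic discrete sets, a large $j$ requires many minimizers per period. The next result is an analogue of the binary Bose–Burton bound [3].

**Lemma 5.1.** *If $Z$ consists of $N$ cosets of $\Lambda$, then $N\ge2^j-1$. Equality can occur for each $j\le k$.*

*Proof.* For each coset $z_i+\Lambda$, the group $\{m\in\Lambda^*:\langle m,z_i\rangle\in\mathbb Z\}$ is a proper subgroup of $\Lambda^*$. It is therefore contained in a proper subgroup $G_i$ of finite index. A uniform element of $\Lambda^*/\bigcap_iG_i$ lies on average in at most $N/2$ of the images of the $G_i$, while the zero element lies in all of them. So some $m$ has $\langle m,z_i\rangle\in\mathbb Z$ for at most $(N-1)/2$ indices $i$.

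Repeat the argument with those indices. Each step at least halves $N+1$. By Lemma 2.4, an index must remain after $j-1$ steps. Hence $N+1\ge2^j$.

For equality, take $Z=(\frac12\mathbb Z^j\times\mathbb Z^{k-j})\setminus\mathbb Z^k$. An integer $k\times r$ matrix $M$ has $\rho(M)>0$ exactly when its first $j$ rows are linearly independent modulo $2$. This is possible if and only if $r\ge j$. ∎

**Corollary 5.2.** *The least number of cosets of $\Lambda$ for which a periodic set can attain the optimal rate $\delta^{-kn}$ of Theorem 4.3 is $2^{\min(k,n+1)}-1$.*

*Proof.* By Theorem 4.4 and (3.2), this rate is attained if and only if $j\ge\min(k,n+1)$. Apply Lemma 5.1. ∎

For instance, let $d=k\ge2$. One or two minimizers per period always give the order $\delta^{-k}\log\delta$, whereas three well-placed minimizers remove the logarithm.

**Example 5.3.** Let $G$ be a simple graph on $\{1,\dots,k\}$ with at least one edge, and let

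$$Z=\{(e_a+e_b)/2:\ ab\in E(G)\}+\mathbb Z^k.$$

This is the set of minimizers of the trigonometric polynomial

$$\bar f(z)=\prod_{ab\in E(G)}\ \sum_{i=1}^k\sin^2\pi\big(z_i-\tfrac12(e_a+e_b)_i\big).$$

An integer $k\times r$ matrix has $\rho(M)>0$ exactly when its rows, reduced modulo $2$, form a proper colouring of $G$. Hence $j=\lceil\log_2\chi(G)\rceil$, where $\chi$ is the chromatic number. This is the classical link between colouring and the critical problem of Crapo and Rota [8].

For $d=2k$, the failure exponent is $j(2k-j+1)$. It is at most $4k-2$ if and only if $G$ is 4-colourable. Computing the failure exponent from an explicit list of cosets is therefore NP-hard.

## 6 Conclusions and future work

For bounded sets of minimizers and for periodic discrete ones, the escape codimension determines the exact order of the failure probability of (RP). The nearest minimizer gives the correct exponent for every finite set. Larger sets can improve it, either by meeting all subspaces of a given dimension or by repeating periodically.

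Our results are asymptotic in $\delta$, with the objective and the dimensions $d$ and $k$ fixed. We have not identified the leading constants in the periodic case when $j\ge2$. For periodic sets that are not discrete, Theorem 4.4 and the lower-bound argument of Theorem 4.6 give in general only $\delta^{-jd}\lesssim F_Z(\delta)\lesssim\psi_j(\delta)$. It would be of interest to know which intermediate rates occur, in particular at the tolerances that are not regular.

## A Technical definitions and results

### A.1 Gaussian random matrices

**Theorem A.1** (see [12, Section 3.2]). *An $a\times b$ Gaussian matrix with $a\le b$ has the law of $\sum_{i\le a}\sigma_iu_iv_i^T$. Here $(u_1,\dots,u_a)$ and $(v_1,\dots,v_b)$ are Haar orthogonal matrices, independent of each other and of $\sigma$. On $\sigma_1>\dots>\sigma_a>0$, the density of $\sigma$ is*

$$c_{a,b}\,e^{-\|\sigma\|^2/2}\prod_i\sigma_i^{b-a}\prod_{i<l}(\sigma_i^2-\sigma_l^2),\qquad c_{a,b}=\frac{2^{a-ab/2}\pi^{a/2}}{\prod_{i=1}^a\Gamma(\frac i2)\Gamma(\frac{b-a+i}2)}.\tag{A.1}$$

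We set $c_{0,b}=1$.

**Lemma A.2.** *In this setting, $\mathbb P[\sigma_{a-r+1}\cdots\sigma_a\le t]\lesssim t^{b-a+1}$ for all $1\le r\le a$ and $t>0$.*

*Proof.* The density is at most $c_{a,b}\prod_i\sigma_i^{b-a+2(a-i)}e^{-\sigma_i^2/2}$. Integrating the last factor over $\sigma_a\le t/(\sigma_{a-r+1}\cdots\sigma_{a-1})$ gives at most $(t/(\sigma_{a-r+1}\cdots\sigma_{a-1}))^{b-a+1}$. Each remaining $\sigma_i$ then has exponent at least $2(a-i)-1\ge1$, so the remaining integrals are finite. ∎

### A.2 Lattices

The $i$th successive minimum of a norm on a lattice is the least $t$ for which the lattice contains $i$ linearly independent vectors of norm at most $t$.

**Lemma A.3.** *There is $C_0=C_0(k)$ with the following property. Let $\mathcal L$ be a full-rank lattice in a Euclidean space of dimension $a\le k$, and let $K'$ be an origin-symmetric convex body in that space. If the $i$th successive minimum $\lambda_i$ of $h_{K'}$ on $\mathcal L^*$ exceeds $C_0$, then $K'+\mathcal L$ contains a subspace of codimension $i-1$ spanned by vectors of $\mathcal L$.*

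*Proof.* Mahler's transference theorem [7, Chapter VIII] gives a constant $C=C(k)$ such that $(C/\lambda_i)K'$ contains $a+1-i$ independent vectors of $\mathcal L$. Round the coefficients of any real combination of these vectors to integers. The error lies in $(kC/\lambda_i)K'$, so $C_0=kC$ works. ∎

**Lemma A.4** (see [1]). *A lattice $\mathcal L$ of rank $r\le k$ with Euclidean successive minima $\ell_1,\dots,\ell_r$ has $O(\prod_i(1+R/\ell_i))$ points of norm at most $R$. The constant depends only on $k$. Since $\det\mathcal L\le\prod_i\ell_i$, this number is $O(R^r/\det\mathcal L)$ when $R\ge\ell_r$.*

**Theorem A.5** (Schmidt [15]). *Let $1\le r<k$. The number of $r$-dimensional subspaces $V$ spanned by vectors of $\Lambda^*$ with $H(V)\le H$ is $O(H^k)$.*

Schmidt's theorem concerns $\mathbb Z^k$. A fixed invertible linear map changes heights by bounded factors, which gives the statement for $\Lambda^*$ and shows that heights are bounded away from zero. Summing over dyadic ranges of heights, for $p>0$ and $H>0$,

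$$\sum_{H(V)\le H}H(V)^{-p}\lesssim\begin{cases}H^{k-p}&\text{if }p<k,\\ \log(2+H)&\text{if }p=k,\\ 1&\text{if }p>k.\end{cases}\tag{A.2}$$
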